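# Flat Orthogonal Matrices in Any Operator Basis and the Optimal Joint Incoherence in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Cramér–Rao bound (CRB) for robust principal component analysis (RPCA) depends on the low-rank matrix only through its column and row spaces. Recovery guarantees also restrict a quantity that the bound does not see, the joint incoherence of the singular vectors. We ask how small the joint incoherence can be made when the two spaces are prescribed. For $n\times p$ matrices of rank $r$ whose spaces have incoherence parameters $\mu_U,\mu_V$, we show that the order $\mu_U\mu_V\min\{r,\log(enp/(\mu_U\mu_Vr^2))\}$ is always attainable, and that it is sharp in the worst case. This follows from a discrepancy theorem for the orthogonal group. Given $d\times d$ matrices of Frobenius norm at most one with Bessel bound $B\ge1$, some orthogonal matrix has inner product $O(\sqrt{\log(eB)/d})$ with each of them. In particular, in every orthonormal basis of the matrix space, some orthogonal matrix has all its coefficients $O(1/\sqrt d)$. The proof uses a walk among contractions whose steps are controlled by the Cramér–Rao inequality.**

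***Index Terms*—Constrained Cramér–Rao bound, discrepancy, joint incoherence, orthogonal group, robust principal component analysis, tight frames.**

## I. INTRODUCTION

Robust principal component analysis (RPCA) separates a data matrix into a low-rank part $L$ and a sparse part $S$. Tang and Nehorai [1] derived a constrained Cramér–Rao bound (CRB) for this task under the model

$$\boldsymbol y=\mathcal A(L+S)+\boldsymbol\xi, \tag{1}$$

where $\mathcal A$ is linear and $\boldsymbol\xi$ is Gaussian. They also compared their assumptions with those under which principal component pursuit is exact [2]. If $L=U_0\Lambda_0V_0^T\in\mathbb R^{n\times p}$ is a compact singular value decomposition (SVD) of rank $r$, the latter assumptions bound

$$\mu_U=\frac nr\max_i\|U_0^T\mathbf e_i\|_2^2,\qquad \mu_V=\frac pr\max_j\|V_0^T\mathbf e_j\|_2^2,\qquad \nu=\frac{np}{r}\|U_0V_0^T\|_\infty^2 . \tag{2}$$

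The first two parameters, like the CRB, depend on $L$ only through its column and row spaces. The *joint incoherence* $\nu$ also depends on how the sign matrix $U_0V_0^T$ pairs the two spaces. Chen [3] showed that $\nu$ is unnecessary for matrix completion, but gave evidence that efficient algorithms for RPCA cannot dispense with it. Gross [4] used its analogue for measurements in an arbitrary basis.

In this paper, we ask the following question. *Among the matrices with given column and row spaces, all of which have the same CRB, how small can the joint incoherence be?*

The bounds that we know for arbitrary subspaces come from choosing the pairing at random, as in [5], [6]. They lose a factor of order $\log n$ when $n=p$, and this factor appears in [1, Eq. (35)]. The theorems of Spencer [7] and Gluskin [8] remove such logarithms in convex problems and in the choice of signs. Here the unknown must be an exactly orthogonal matrix. Choosing only the signs of the $r$ singular pairs leaves $np$ constraints for $r$ variables, and those theorems then still give a logarithm.

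The closest results with exact orthogonality concern uniformly bounded orthonormal bases of function spaces. Bourgain [9] constructed them for homogeneous polynomials in two and three complex variables. Shiffman [10] and Marzo and Ortega-Cerdà [11] obtained large bounded orthonormal systems of holomorphic sections, and complete bases were recently obtained in [12], [13]. In those problems, each constraint involves a single column of the unknown matrix. In ours, each constraint may involve all of its columns.

We answer the question up to an absolute constant in the worst case, and we give the corresponding bound for every operator $\mathcal A$. The construction borrows the idea of a constrained random walk from discrepancy theory [14], [15], and the shape of its steps from the Dikin walk [16]. Its main new ingredient is a nearly conserved quantity. This quantity shows that each constraint is affected less and less as the walk approaches the orthogonal group.

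The paper has the following plan. Section II gives the notation and the standard facts that we use. Section III states the main theorem and its consequences. Section IV constructs a Gaussian-like matrix that obeys many linear constraints. Section V uses it to prove the main theorem, and Section VI shows that the bounds are sharp. Section VII concludes. The analysis of a single step is in the Appendix.

## II. MODEL ASSUMPTIONS AND PRELIMINARIES

We write $\langle X,X'\rangle=\operatorname{tr}(X^TX')$. The operator, Frobenius, nuclear and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. A *contraction* is a matrix with $\|Y\|\le1$, and $\mathbb O(d)$ is the orthogonal group. The letters $C,c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

A finite family $\{W_i\}$ of vectors or matrices has *Bessel bound* $B$ if

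$$\sum_i\langle W_i,X\rangle^2\le B\|X\|_F^2\quad\text{for all }X. \tag{3}$$

An orthonormal basis has Bessel bound $1$. A union of $K$ orthonormal bases has Bessel bound $K$.

Fix $r$-dimensional subspaces $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^p$, with orthonormal bases $U_0$ and $V_0$. Let $\mathcal L(\mathcal U,\mathcal V)$ be the set of matrices with column space $\mathcal U$ and row space $\mathcal V$. The CRB of [1, Theorem 1] involves $L$ only through an orthonormal basis of the tangent space $\{U_0X^T+X'V_0^T\}$, and it does not depend on the choice of that basis. It is therefore constant on $\mathcal L(\mathcal U,\mathcal V)$.

The sign matrices of the members of $\mathcal L(\mathcal U,\mathcal V)$ are exactly

$$\operatorname{sgn}(L)=U_0OV_0^T,\qquad O\in\mathbb O(r). \tag{4}$$

Each of them occurs with any prescribed positive singular values $\Lambda_0$, by taking $L=U_0O\Lambda_0V_0^T$.

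We use four standard facts.

1. Marginals of log-concave functions are log-concave [17].
2. Let $\mathbf x$ have density proportional to $\exp(-\|\mathbf x\|_2^2/2-\Psi(\mathbf x))$ on an open convex set, where $\Psi$ is convex and twice continuously differentiable. Then $\operatorname{Cov}(\mathbf x)\preceq I$ [17]. Moreover, every $1$-Lipschitz function $f$ satisfies [18]
$$\mathbb P\{|f(\mathbf x)-\mathbb Ef(\mathbf x)|\ge u\}\le2e^{-u^2/2}. \tag{5}$$
3. If $O$ is uniform on the special orthogonal group in dimension $d\ge3$ and $\|W\|_F\le1$, then $\mathbb P\{|\langle W,O\rangle|\ge u\}\le2e^{-cdu^2}$ [19, Ch. 5].
4. The unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(1+2/\eta)^m$ points.

## III. THE SMALLEST JOINT INCOHERENCE FOR GIVEN SUBSPACES

The following theorem is our main result. It is proved in Section V.

*Theorem 1:* Let $W_1,\dots,W_M\in\mathbb R^{d\times d}$ satisfy $\|W_i\|_F\le1$ and have Bessel bound $B\ge1$. Then there is $O\in\mathbb O(d)$ such that

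$$\max_i|\langle W_i,O\rangle|\le C\sqrt{\frac{\log(eB)}{d}}. \tag{6}$$

The bound does not depend on $M$, and nothing is assumed about the ranks or the operator norms of the $W_i$. When they form an orthonormal basis of $\mathbb R^{d\times d}$, all coefficients of $O$ are at most $C/\sqrt d$. By Parseval's identity, the largest coefficient of any orthogonal matrix is at least $1/\sqrt d$. The estimate for a uniformly random matrix is $C\sqrt{\log(ed)/d}$.

The theorem extends to complex $W_i$, with $O$ still real, by separating real and imaginary parts. For even $d$, one can also take $O$ symmetric with zero trace. To see this, write $W_i$ in $2\times2$ block form and apply the theorem in dimension $d/2$ to $(W_i^{12}+(W_i^{21})^T)/\sqrt2$. If $O'$ is the result, use the matrix with zero diagonal blocks and off-diagonal blocks $O'$ and $O'^T$.

We now return to model (1), writing $\mathcal A(X)_i=\langle A_i,X\rangle$.

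*Corollary 1:* Suppose that $\|\mathcal A(X)\|_2\le\|X\|_F$ for all $X$, and that $\omega=\max_i\|U_0^TA_iV_0\|_F^2>0$. Then there is $L\in\mathcal L(\mathcal U,\mathcal V)$, with any prescribed positive singular values, such that

$$\|\mathcal A(\operatorname{sgn}L)\|_\infty^2\le\frac{C\omega}{r}\log\frac e\omega. \tag{7}$$

There is also such an $L$ with

$$\nu\le C\mu_U\mu_V\min\left\{r,\ \log\frac{enp}{\mu_U\mu_Vr^2}\right\}. \tag{8}$$

*Proof:* The matrices $W_i=U_0^TA_iV_0/\sqrt\omega$ have Frobenius norm at most one and Bessel bound $1/\omega\ge1$. Theorem 1 and (4) give (7).

For (8), let $\mathcal A$ list all entries of its argument. Then $\omega=\mu_U\mu_Vr^2/(np)$, and (7) gives the logarithmic bound. The bound $\nu\le\mu_U\mu_Vr$ holds for every $L$ by the Cauchy–Schwarz inequality. ∎

We compare (8) with the existing estimate for $n=p$ and bounded $\mu_U,\mu_V$. A random pairing gives $\nu=O(\log n)$. The bound (8) gives $O(\log\log n)$ when $r\ge n/(\log n)^{O(1)}$, and a constant when $r$ is proportional to $n$. Section VI shows that no improvement over $\min\{r,\log n\}$ is possible in the worst case when $r$ is at most a fixed power $n^\gamma$, $\gamma<1$.

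The rows of $U_0$ and $V_0$ are arbitrary Parseval frames in $\mathbb R^r$. So (8) also says that any two Parseval frames can be rotated to make all their cross inner products $O(1/\sqrt r)$.

The RPCA experiments in [1] use ranks $0.3n$ and $0.4n$. In this proportional regime, the incoherence assumptions of [1] with a large enough constant place no restriction on the two subspaces.

*Corollary 2:* Let $n=p$ and $\rho n\le r\le(1-\rho)n$, where $\rho>0$. For any $\mathcal U,\mathcal V$ and any positive singular values, some $L\in\mathcal L(\mathcal U,\mathcal V)$ with those singular values has full singular vector matrices $U,V\in\mathbb O(n)$ such that

$$n\|U\|_\infty^2,\quad n\|V\|_\infty^2,\quad\mu_U,\quad\mu_V,\quad\nu\ \le\ C/\rho^2. \tag{9}$$

That is, conditions (22), (34) and (35) of [1] hold together.

*Proof:* Rows of $U_0$ and $V_0$ have norm at most one, so $\mu_U,\mu_V\le1/\rho$. By (7), we can choose $O$ with $\|U_0OV_0^T\|_\infty\le C/\sqrt r$. This bounds $\nu$.

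Next apply Theorem 1, with $B=2$, to the matrices $\mathbf a\mathbf e_j^T$, where $\mathbf a^T$ runs over the rows of $U_0O$ and of $V_0$. We obtain $O'$ such that $U_0OO'$ and $V_0O'$ have entries at most $C/\sqrt r$. The matrix $L=(U_0OO')\Lambda_0(V_0O')^T$ still has sign matrix $U_0OV_0^T$. The same argument gives bases of $\mathcal U^\perp$ and $\mathcal V^\perp$ with entries at most $C/\sqrt{n-r}$. ∎

## IV. PROBABILISTIC ANALYSIS OF A CONFINED GAUSSIAN MATRIX

We first confine a Gaussian vector to an intersection of slabs while nearly preserving its variance in every direction. A related existence result for quadratic forms on such intersections is due to Ball and Prodromou [20]. We also need concentration, so we work with a log-concave density and apply the Cramér–Rao inequality for its location family.

*Lemma 1:* Let $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^N$ have norms at most $a>0$ and Bessel bound $B$, and let $0<\theta<1$. There is a centered random vector $\mathbf x$ that satisfies (5),

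$$(1-\theta)I\preceq\mathbb E\,\mathbf x\mathbf x^T\preceq I, \tag{10}$$

and, almost surely,

$$\max_i|\langle\mathbf v_i,\mathbf x\rangle|\le Ca\sqrt{\log\left(e+\frac{B}{\theta a^2}\right)}. \tag{11}$$

*Proof:* Discard any zero vectors. Let $\varphi(u)=u^3/(1-u)$ on $[0,1)$ and $\varphi=\infty$ on $[1,\infty)$. For a parameter $t\ge1$, put $\psi(y)=\varphi((|y|-t)_+)$. This function is even and convex. The function $e^{-\psi}$ is twice continuously differentiable with compact support, and $\psi'^2e^{-\psi}$ and $\psi''e^{-\psi}$ are bounded.

Let $\mathbf x$ have density proportional to $e^{-\mathcal E}$, where

$$\mathcal E(\mathbf x)=\tfrac12\|\mathbf x\|_2^2+\sum_i\psi(y_i),\qquad y_i=\langle\mathbf v_i,\mathbf x\rangle/a .$$

It is centered and satisfies $|y_i|<t+1$. Fact 2 gives (5) and the upper bound in (10).

Integration by parts gives $\mathbb E[\nabla\mathcal E\,\mathbf x^T]=I$ and the Fisher information

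$$J=\mathbb E[\nabla\mathcal E\,\nabla\mathcal E^T]=\mathbb E\nabla^2\mathcal E=I+a^{-2}\sum_i\mathbb E[\psi''(y_i)]\,\mathbf v_i\mathbf v_i^T. \tag{12}$$

The joint second-moment matrix of $\mathbf x$ and $\nabla\mathcal E$ is positive semidefinite. Hence $\mathbb E\,\mathbf x\mathbf x^T\succeq J^{-1}$.

By Fact 1 and $\|\mathbf v_i\|_2\le a$, the density of $y_i$ is proportional to $e^{-\psi(y)-y^2/2}g_i(y)$, where $g_i$ is even and log-concave. In particular, $g_i$ is nonincreasing in $|y|$. Comparing the intervals $[t,t+1]$ and $[0,1]$, we get

$$\mathbb E\psi''(y_i)\le e^{-t^2/2}\,\frac{\int_0^1\varphi''(u)e^{-\varphi(u)}\,du}{\int_0^1e^{-y^2/2}\,dy}\le Ce^{-t^2/2}.$$

Thus $J\preceq(1+Ce^{-t^2/2}B/a^2)I$. Choosing $t$ to be a large absolute multiple of $\sqrt{\log(e+B/(\theta a^2))}$ gives $J\preceq(1+\theta)I$. Both claims follow. ∎

We next extract one realization with all the properties needed later.

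*Lemma 2:* Let $Z_1,\dots,Z_M\in\mathbb R^{k\times k}$ have Frobenius norms at most $a>0$ and Bessel bound $B$. Let $0<\theta<1$, and let $\mathcal T$ be a nonempty finite set of $k\times k$ matrices with $\theta^4k\ge10\log(2|\mathcal T|)$. There is $G\in\mathbb R^{k\times k}$ with $\|G\|\le8$ such that, for all $i$ and all $A,A'\in\mathcal T$,

$$|\langle Z_i,G\rangle|\le\frac{Ca}{\sqrt k}\sqrt{\log\left(e+\frac B{\theta a^2}\right)}, \tag{13}$$

$$|\langle A,G\rangle|\le\theta^2\|A\|_F, \tag{14}$$

$$\left|\operatorname{tr}(GAG^TA')-\frac{\operatorname{tr}A\,\operatorname{tr}A'}k\right|\le C\theta\left(\frac{\|A\|_*\|A'\|_*}{k}+\|A\|\|A'\|\right), \tag{15}$$

$$|\operatorname{tr}(GAGA')|\le C\theta\|A\|_F\|A'\|_F. \tag{16}$$

The right side of (15) is at most $C\theta\|A\|_F\|A'\|_F$. All these properties also hold for $-G$.

*Proof:* Apply Lemma 1 with $N=k^2$, view $\mathbf x$ as a matrix $X$, and set $G=X/\sqrt k$. Then (13) holds almost surely. By (5), each instance of (14) fails with probability at most $2e^{-\theta^4k/2}$. Using (5) on pairs of points from a $1/4$-net gives

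$$\mathbb P\{\|G\|>8\}\le2\cdot81^ke^{-8k}\le2e^{-3k}.$$

Let $Q\succeq0$ be a $k^2\times k^2$ matrix. Put $f=\|Q^{1/2}\mathbf x\|_2$ and $b^2=\mathbb Ef^2$. By (10), $(1-\theta)\operatorname{tr}Q\le b^2\le\operatorname{tr}Q$. The function $f$ is $\|Q\|^{1/2}$-Lipschitz, so integrating (5) gives $|b-\mathbb Ef|\le2\|Q\|^{1/2}$.

Since $\theta\sqrt k\ge2$, we have $|f-b|\le2\theta\sqrt{k\|Q\|}$ except with probability $2e^{-\theta^2k/2}$. On this event,

$$|f^2-b^2|\le\theta b^2+(1+\theta^{-1})|f-b|^2\le\theta b^2+8\theta k\|Q\|.$$

For any symmetric $Q$, splitting into positive and negative parts now gives

$$|\mathbf x^TQ\mathbf x-\operatorname{tr}Q|\le2\theta\|Q\|_*+16\theta k\|Q\| \tag{17}$$

except with probability $4e^{-\theta^2k/2}$.

The form $\operatorname{tr}(XAX^TA')$ is represented by a Kronecker product. The form $\operatorname{tr}(XAXA')$ is represented by a Kronecker product times a permutation matrix. After symmetrization, both satisfy $\|Q\|\le\|A\|\|A'\|$ and $\|Q\|_*\le\|A\|_*\|A'\|_*$. Their traces are $\operatorname{tr}A\operatorname{tr}A'$ and $\langle A,A'\rangle$, respectively. Dividing (17) by $k$ gives (15). It also gives (16), because $\|A\|_*\le\sqrt k\|A\|_F$ and $1/k\le\theta$.

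The total failure probability is at most

$$2e^{-3k}+2|\mathcal T|e^{-\theta^4k/2}+8|\mathcal T|^2e^{-\theta^2k/2}<1.\qquad∎$$

## V. ITERATIVE CONSTRUCTION OF THE ORTHOGONAL MATRIX

In this section, we move from the zero matrix toward $\mathbb O(d)$ through contractions. For a contraction $Y$, define

$$D=I-YY^T,\qquad D'=I-Y^TY,\qquad\tau=\operatorname{tr}D.$$

Thus $\tau=0$ exactly when $Y$ is orthogonal. For $\tau>0$, let

$$w_i=\operatorname{tr}(DW_iD'W_i^T),\qquad q_i=\langle W_i,DY\rangle,\qquad H_i=\frac{d^2}{\tau^2}\left(w_i+\frac{2q_i^2}\tau\right), \tag{18}$$

and put $H=\max_iH_i$.

Our steps have the form $\theta D^{1/2}GD'^{1/2}$, so $w_i$ measures how strongly a step can affect the $i$th constraint. We want $w_i$ to decay like $(\tau/d)^2$. This can fail when $W_i$ is correlated with $DY$. The second term of $H_i$ compensates for that correlation exactly, to second order in $\theta$.

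To count the steps, fix $\delta>0$. Let $k$ be the number of eigenvalues $\lambda$ of $D$ with $\lambda\ge\delta$, and define

$$\Phi_\delta(Y)=\sum_{\lambda\ge\delta}\log\frac{4\lambda}\delta,\qquad\text{so that}\qquad k\le\Phi_\delta(Y)\le k\log\frac4\delta. \tag{19}$$

The next lemma is proved in the Appendix. A subscript $+$ marks quantities evaluated at $Y_+$.

*Lemma 3:* There are absolute constants $c_0,C_1>0$ with the following property. Let $\{W_i\}$ be as in Theorem 1, with $M\le d^5$. Let $Y$ be a contraction, and suppose that

$$0<\theta\le c_0,\qquad\theta^4\tau\ge C_1\log(2d),\qquad0<\delta\le\theta(\tau/d)^2. \tag{20}$$

Then $k\ge\tau/2$, and there is a contraction $Y_+$ with $\tau/2\le\tau_+\le\tau$ and

$$1+H_+\le(1+C\theta^3)(1+H), \tag{21}$$

$$\Phi_\delta(Y_+)\le\Phi_\delta(Y)-\theta^2k/2, \tag{22}$$

$$\max_i|\langle W_i,Y_+-Y\rangle|\le\frac{C\theta}{d}\sqrt{(1+H)\,\tau\,\log\frac{eBd^2}{\theta\tau^2}}. \tag{23}$$

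*Proof of Theorem 1:* We begin with three reductions, using $|\langle W_i,O\rangle|\le\sqrt d\,\|W_i\|_F$.

- We may assume that $d$ exceeds any fixed constant, by enlarging $C$.
- We may discard every $W_i$ with $\|W_i\|_F\le1/d$. If none remain, we are done. Since (3) implies $\sum_i\|W_i\|_F^2\le Bd^2$, at most $Bd^4$ remain.
- If $B\ge d$, then $M\le B^5$, and Fact 3 with a union bound proves (6).

We may therefore assume $M\le d^5$.

Start at $Y=0$, where $\tau=d$ and $H\le1$. While $\tau>d^{1/3}$, let $j\ge0$ be the integer with $d2^{-j-1}<\tau\le d2^{-j}$, and apply Lemma 3 with

$$\theta_j=c_0(j+1)^{-4},\qquad\delta_j=\theta_j4^{-j-1}. \tag{24}$$

Since $j\le\log_2d$ and $\tau>d^{1/3}$, the conditions (20) hold once $d$ exceeds an absolute constant. Since $\tau$ never increases, the steps with a given $j$ are consecutive. Let $n_j$ be their number.

Put $\ell_j=\log(4/\delta_j)\le C(j+1)$. By (19) and (22), each of these steps multiplies $\Phi_{\delta_j}$ by at most $1-\theta_j^2/(2\ell_j)$. Before the first of them, $\Phi_{\delta_j}\le d\ell_j$. Before each of them, $\Phi_{\delta_j}\ge k\ge d2^{-j-2}$. Hence

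$$n_j\le1+\frac{2\ell_j}{\theta_j^2}\log(2^{j+2}\ell_j)\le\frac{C(j+1)^2}{\theta_j^2}. \tag{25}$$

In particular, the procedure stops. Moreover, $\sum_jn_j\theta_j^3\le C\sum_j(j+1)^{-2}$. So (21) shows that $H\le C$ throughout, including at the final matrix $Y$.

Summing (23) over all steps, we obtain

$$|\langle W_i,Y\rangle|\le C\sum_jn_j\theta_j2^{-j/2}\sqrt{\frac{(j+1)\log(eB)}d}\le C\sqrt{\frac{\log(eB)}d}, \tag{26}$$

because $n_j\theta_j\le C(j+1)^6$.

It remains to round $Y$. Let $O$ be its orthogonal polar factor. In the singular bases of $Y$, we have $Y=\operatorname{diag}(y_l)$ with $0\le y_l\le1$, and $O=I$. Put $Z=D^{1/2}W_iD^{1/2}$, so that $\|Z\|_F^2=w_i$ and $\sum_ly_lZ_{ll}=q_i$. Then

$$\langle W_i,O-Y\rangle=\sum_l\frac{Z_{ll}}{1+y_l}=\frac{q_i}2+\sum_lZ_{ll}\,\frac{(1-y_l)(2+y_l)}{2(1+y_l)}.$$

The last fraction lies between $0$ and $1-y_l^2$, and $\|D\|_F^2\le\tau$. Using $H\le C$ and $\tau\le d^{1/3}$, we get

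$$|\langle W_i,O-Y\rangle|\le\frac{|q_i|}2+\sqrt{w_i\tau}\le\frac{C\tau^{3/2}}d\le\frac C{\sqrt d}. \tag{27}$$

Adding (26) and (27) proves the theorem. ∎

## VI. EXTREMAL EXAMPLES

We now show that (6), together with the trivial bound $\sqrt d$, has the right order for all $d$ and $B$. We also show that (8) is sharp in the worst case.

*Theorem 2:*

(a) For every $d\ge1$ and $B\ge1$, there is a family as in Theorem 1 such that every $O\in\mathbb O(d)$ satisfies

$$\max_i\langle W_i,O\rangle^2\ge\frac cd\min\{d^2,\log(eB)\}. \tag{28}$$

(b) Let $r,M_1,M_2$ be positive integers, and let $n\ge M_1r$ and $p\ge M_2r$. There are subspaces with $\mu_U=n/(M_1r)$ and $\mu_V=p/(M_2r)$ such that every $L\in\mathcal L(\mathcal U,\mathcal V)$ satisfies

$$\nu\ge c\,\mu_U\mu_V\min\left\{r,\ \log\frac{enp}{\mu_U\mu_Vr^2}\right\}. \tag{29}$$

*Proof:* For $K\ge1$, put $m(K)=\max\{1,\lfloor\log_5K\rfloor\}$, so that $m(K)\ge c\log(eK)$. If $m\le m(K)$, then $\mathbb R^m$ contains a set $\mathcal N$ of at most $K$ unit vectors with

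$$\max_{\mathbf u\in\mathcal N}|\langle\mathbf u,\mathbf x\rangle|\ge\|\mathbf x\|_2/2\quad\text{for all }\mathbf x. \tag{30}$$

For $m=1$, one vector suffices. Otherwise, use a $1/2$-net.

(a) Let $m=\min\{d^2,m(B)\}$. Partition the $d^2$ matrix positions into $\lceil d^2/m\rceil$ groups of size at most $m$. On each group, place a set as in (30) with $K=B$. The resulting family has Bessel bound $B$, because different groups are disjoint.

Since $\|O\|_F^2=d$, the entries of $O$ in some group have squared sum at least $m/(2d)$. Hence $\max_i\langle W_i,O\rangle^2\ge m/(8d)$.

(b) By symmetry, assume $M_1\ge M_2$. Let $m=\min\{r,m(M_1)\}$, and take $\mathcal N$ as in (30) with $K=M_1$. Choose $O_1,\dots,O_{M_1}\in\mathbb O(r)$ whose first rows include all vectors of $\mathcal N$, padded with zeros. Set

$$U_0=\frac1{\sqrt{M_1}}\begin{bmatrix}O_1\\ \vdots\\ O_{M_1}\\ 0\end{bmatrix},\qquad V_0=\frac1{\sqrt{M_2}}\begin{bmatrix}I_r\\ \vdots\\ I_r\\ 0\end{bmatrix},$$

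where $V_0$ contains $M_2$ identity blocks. These matrices have orthonormal columns and the stated incoherence parameters.

For any $O\in\mathbb O(r)$, the first $m$ entries of some column have squared sum at least $m/r$. By (30),

$$\|U_0OV_0^T\|_\infty^2\ge\frac m{4rM_1M_2}.$$

Thus $\nu\ge\mu_U\mu_Vm/4$. Since $np/(\mu_U\mu_Vr^2)=M_1M_2\le M_1^2$, this gives (29). ∎

## VII. CONCLUSION

We determined, up to an absolute constant in the worst case, the smallest joint incoherence compatible with prescribed column and row spaces. The logarithm of the dimension that arises from a random pairing is replaced by the logarithm of the ratio of dimension to rank. The underlying theorem applies to every Bessel family of matrices, and hence to every linear measurement operator. The results assert the existence of a good matrix among those sharing the two subspaces. They do not bound the joint incoherence of a given matrix. We have not optimized the constants or analyzed the cost of computing the construction.

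## APPENDIX
## PROOF OF LEMMA 3

*Proof:* Multiplying $Y$ and all $W_i$ by the same orthogonal matrices on the left and right preserves every quantity involved. So we may assume that $Y$ is diagonal with entries in $[0,1]$. Then $D=D'=I-Y^2$.

Put $R=D^{1/2}$ and $Z_i=RW_iR$. We drop the index $i$ when treating one constraint, so that $w=\|Z\|_F^2$ and $q=\langle Z,Y\rangle$. We take $C_1$ large enough that $\tau\ge1$, and we use $\|D\|_F^2\le\tau$ repeatedly.

*1) The active block.* Let $\Pi$ be the projection onto the $k$ coordinates where $D_{ll}\ge\delta$. Define

$$\bar\tau=\operatorname{tr}(\Pi D),\qquad\bar q=\operatorname{tr}(\Pi YZ),\qquad h=\theta^2\bar\tau/k\le\theta^2 .$$

By (20) and $\|W\|_F\le1$,

$$0\le\tau-\bar\tau\le d\delta\le\theta\tau,\qquad|q-\bar q|\le\delta\sqrt d\le\theta\,\tau^{3/2}/d, \tag{31}$$

$$\|(I-\Pi)Z\|_F^2\le\delta,\qquad\|Z(I-\Pi)\|_F^2\le\delta. \tag{32}$$

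In particular, $k\ge\bar\tau\ge\tau/2$.

*2) The step.* The matrices $\Pi Z_i\Pi$ have Bessel bound $B$, since $\|R\|\le1$. Their Frobenius norms are at most $a=\sqrt{1+H}\,\tau/d$. Apply Lemma 2 to them on the active block, and extend $G$ by zero, so that $G=\Pi G\Pi$.

For $\mathcal T$, take the compressions $\Pi A\Pi$ of all matrices $A$ to which (14)–(16) are applied below. These do not depend on $G$. There are at most $C(M+1)$ of them, so (20) gives the hypothesis of Lemma 2 when $C_1$ is large. Compression does not increase any of the norms in (14)–(16).

Define

$$Y_+=Y+\theta RGR. \tag{33}$$

Since $\langle W_i,Y_+-Y\rangle=\theta\langle\Pi Z_i\Pi,G\rangle$, the bound (23) follows from (13), $k\ge\tau/2$ and $a\ge\tau/d$.

Direct multiplication gives $D_+=R\Gamma R$ and $D'_+=R\Gamma'R$, where

$$\begin{aligned}\Gamma&=I-\theta E-\theta^2F,& E&=GY+YG^T,& F&=GDG^T,\\ \Gamma'&=I-\theta E'-\theta^2F',& E'&=G^TY+YG,& F'&=G^TDG.\end{aligned} \tag{34}$$

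The matrices $E,E',F,F'$ are supported on the active block and have operator norm at most $64$. For small $c_0$, we therefore have $\|\Gamma-I\|\le1/2$. Thus $Y_+$ is a contraction and $\tau_+\ge\tau/2$.

Replacing $G$ by $-G$ if necessary, we arrange that $\operatorname{tr}(ED)\ge0$. Since also $\operatorname{tr}(FD)\ge0$,

$$\tau_+=\tau-\theta\operatorname{tr}(ED)-\theta^2\operatorname{tr}(FD)\le\tau .$$

By (14), $\operatorname{tr}(ED)=2\langle DY,G\rangle=O(\theta^2\sqrt\tau)$. By (15), $\operatorname{tr}(FD)=\bar\tau^2/k+O(\theta\tau)$. With (31), this gives

$$\tau_+=\tau\,(1-h+O(\theta^3)). \tag{35}$$

*3) The change in $w$.* Expanding $w_+=\operatorname{tr}(\Gamma Z\Gamma'Z^T)$ yields

$$\begin{aligned}w_+={}&w-2\theta\langle ZZ^TY+YZ^TZ,\,G\rangle\\&-\theta^2\left[\operatorname{tr}(GDG^TZZ^T)+\operatorname{tr}(GZ^TZG^TD)\right]\\&+\theta^2\operatorname{tr}(EZE'Z^T)+O(\theta^3w).\end{aligned}$$

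The linear term is $O(\theta^3w)$ by (14).

For the two traces in brackets, use the nuclear-norm form of (15), with $\|\Pi D\|_*=\bar\tau\le k$ and $\|ZZ^T\|_*=\|Z^TZ\|_*=w$. By (32), each equals $\bar\tau w/k+O(\theta w+\delta)$.

The remaining trace is

$$\begin{aligned}\operatorname{tr}(EZE'Z^T)={}&\operatorname{tr}(G\,YZ\,G^T\,YZ^T)+\operatorname{tr}(G\,Z^TY\,G^T\,ZY)\\&+2\operatorname{tr}(G\,YZY\,G\,Z^T).\end{aligned}$$

By the Frobenius form of (15), each of the first two terms is $\bar q^2/k+O(\theta w)$. The last is $O(\theta w)$ by (16). Hence

$$w_+=(1-2h)w+\frac{2h\bar q^2}{\bar\tau}+O(\theta^3w+\theta^2\delta). \tag{36}$$

*4) The change in $q$.* We have $D_+Y_+=R\,\Gamma\,(Y+\theta DG)\,R$. Therefore

$$\begin{aligned}q_+={}&q+\theta\langle DZ-ZY^2-YZ^TY,\,G\rangle\\&-\theta^2\langle Z,\ GDG^TY+YG^TDG+GYDG\rangle-\theta^3\langle Z,FDG\rangle .\end{aligned}$$

The linear term is $O(\theta^3\sqrt w)$ by (14). The cubic term is $O(\theta^3\sqrt{w\tau})$, since $\|FDG\|_F\le C\|D\|_F$.

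The first two quadratic terms are $\operatorname{tr}(GDG^TYZ^T)$ and $\operatorname{tr}(GZ^TYG^TD)$. By (15), each equals $\bar\tau\bar q/k+O(\theta\sqrt{w\tau})$. The third is $O(\theta\sqrt{w\tau})$ by (16). Hence

$$q_+=q-2h\bar q+O(\theta^3\sqrt{w\tau}). \tag{37}$$

*5) The cancellation.* Put $\hat w=wd^2/\tau^2$ and $\hat q=qd/\tau^{3/2}$, so that $H_i=\hat w+2\hat q^2$. Substituting (31) and $\delta\le\theta(\tau/d)^2$ into (36) and (37) gives

$$\frac{d^2}{\tau^2}w_+=(1-2h)\hat w+2h\hat q^2+O(\theta^3(1+H_i)),$$

$$\frac{d^2}{\tau^3}q_+^2=(1-4h)\hat q^2+O(\theta^3(1+H_i)).$$

By (35) and $h\le\theta^2$, we have $(\tau/\tau_+)^2=1+2h+O(\theta^3)$ and $(\tau/\tau_+)^3=1+3h+O(\theta^3)$. Consequently,

$$\hat w_+=\hat w+2h\hat q^2+O(\theta^3(1+H_i)),\qquad\hat q_+^2=\hat q^2-h\hat q^2+O(\theta^3(1+H_i)).$$

The terms in $h$ cancel in $\hat w_++2\hat q_+^2$. Taking the maximum over $i$ proves (21).

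*6) The change in $\Phi_\delta$.* The matrix $D_+$ is block diagonal with respect to $\Pi$. Its inactive block is unchanged and contributes nothing to $\Phi_\delta$. The eigenvalues of its active block are at least $\delta/2$, so $\log(4\lambda/\delta)>0$ for each of them. It follows that

$$\Phi_\delta(Y_+)\le\Phi_\delta(Y)+\log\det\Gamma. \tag{38}$$

Since $\log(1-x)\le-x-x^2/3$ for $|x|\le1/2$, and $E,F$ have rank at most $k$,

$$\log\det\Gamma\le-\theta\operatorname{tr}E-\theta^2\operatorname{tr}F-\tfrac13\theta^2\|E\|_F^2+O(\theta^3k).$$

By (14)–(16),

$$\operatorname{tr}E=2\langle\Pi Y,G\rangle=O(\theta^2\sqrt k),\qquad\operatorname{tr}F=\operatorname{tr}(GDG^T\Pi)=\bar\tau+O(\theta k),$$

$$\|E\|_F^2=2\operatorname{tr}(GY^2G^T\Pi)+2\operatorname{tr}(GYGY)=2(k-\bar\tau)+O(\theta k).$$

Thus $\log\det\Gamma\le-\tfrac23\theta^2k+O(\theta^3k)$, which is at most $-\theta^2k/2$ for small $c_0$. With (38), this proves (22). ∎
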